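# Persistence-Based Reconstruction of Morse–Smale Complexes in Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Besides a diagram, the persistence algorithm produces chains and cochains, which are often regarded as artifacts of matrix reduction. We prove that on upper-star Rips filtrations they have a canonical continuum limit, namely the Morse–Smale decomposition of the sampled function.

Let $f$ be a Morse–Smale function on a closed Riemannian manifold of any dimension. The input is a neighborhood graph on a dense sample, with approximate values of $f$ and no coordinates. After the short persistence pairs are cancelled, one simplex remains per critical point. Its chain converges to the unstable manifold of that point, and its cochain to the stable manifold. The intersections of their supports converge to the Morse–Smale cells, and the remaining chain complex is the Thom–Smale complex. It follows that the usual representative cycles of long bars converge to explicit unions of unstable manifolds. We bound the distance from the output to its limit, and show that the order of the bound is attained. For a density, the unweighted graph on an i.i.d. sample is sufficient input.

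**Key-words:** topological persistence, Morse–Smale complex, Rips complex, representative cycles, clustering.

## 1 Introduction

The gradient flow of a function organizes its domain into cells. When the function is a density, the basins of attraction of its peaks are the clusters of the data. The lower-dimensional cells are the ridges that connect the clusters, the walls that separate them, and the higher analogues of both. This structure, the *Morse–Smale complex*, is used in statistics [9], visualization [13] and cosmology [25]. In applications it has to be inferred from finitely many samples.

Chazal, Guibas, Oudot and Skraba [8] showed how to approach the basins with very little information. Their clustering algorithm climbs a neighborhood graph, then merges clusters according to 0-dimensional persistence. It provably finds the number of prominent peaks and the upper parts of their basins. They point out that persistence also detects higher-dimensional features. A diagram, however, does not say where a feature lies. This raises the question of what replaces "clusters approximate basins" in higher degrees. The persistence algorithm returns a cycle for each bar: does that cycle approximate anything?

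In degree 0, Arias-Castro and Qiao [1] proved that hill-climbing is consistent on whole basins. Chen, Genovese and Wasserman [9] bounded the error on basin boundaries for the flow of a smooth estimator in Euclidean space. In higher degrees, the usual tool is discrete Morse theory [11, 23]. On uniform grids its steepest-descent separatrices fail to converge, and the randomized remedies of [13, 22] can alter their connectivity [19]. Experiments in [19] suggest that a large variety of edge directions restores accuracy. There is a certified algorithm for explicitly given planar functions [6]. Gallais [12] realized the Thom–Smale complex by a discrete gradient, on a triangulation constructed from the flow itself.

The closest work on representative cycles is by Bauer and Roll [5]. They interpret matrix reduction as an algebraic gradient flow, and show that lexicographically minimal cycles [10] lie in the descending complex of a discrete gradient. Their result compares two discrete objects. We know of no earlier theorem identifying the output of the persistence algorithm, in all degrees, with the invariant manifolds of the smooth flow.

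**Our contributions.** We prove such a theorem, in every dimension and over every field. The reduction algorithm and the order of the simplices are the standard ones. We recover all stable and unstable manifolds and their intersections (Theorems 4.7 and 4.9), the Thom–Smale boundary operator (Theorem 4.10), and the limits of the representative cycles (Theorem 4.11).

The main geometric observation concerns the highest common neighbor of the vertices of a Rips simplex. Up to a small error, this point is *a convex combination of the vertices, plus a step along the gradient*. It follows that regions trapping the smooth flow also trap the matrix reduction. This confines the chains. A cup product computation then shows that they fill the sets to which they are confined.

## 2 Mathematical Background

Coefficients lie in a fixed field. We refer to [15] for algebraic topology and to [2] for Morse theory.

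### 2.1 Morse–Smale flows

Throughout, $\mathbb X$ is a smooth closed Riemannian manifold of dimension $m\ge1$, and $B(Y,r)$ is the open $r$-neighborhood of a point or set $Y$. The function $f:\mathbb X\to\mathbb R$ is smooth and Morse, with distinct critical values. We write $\Delta$ for the least gap between them, $\mathbb F^\alpha=\{f\ge\alpha\}$, and $\varphi_t$ for the flow of $+\nabla f$.

For a critical point $p$, the stable manifold $W^s(p)$ and the unstable manifold $W^u(p)$ consist of the points tending to $p$ as $t\to+\infty$ and $t\to-\infty$ respectively. They are embedded open discs of complementary dimensions. Put $\deg p=\dim W^u(p)$. Thus peaks have degree 0, and their stable manifolds are the basins.

We assume the generic *Morse–Smale condition*: all intersections $W^u(p)\cap W^s(q)$ are transverse. We call these intersections the *cells*. A cell with $p\neq q$ is empty unless $\deg p>\deg q$. The sets
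$$W^u_{<k}=\bigcup_{\deg q<k}W^u(q),\qquad W^s_{>k}=\bigcup_{\deg q>k}W^s(q)$$
are compact. So are $W^u(p)\cup W^u_{<k}$ and $W^s(p)\cup W^s_{>k}$ when $\deg p=k$.

Orient each $W^u(p)$, which co-orients $W^s(p)$. Let $N_q$ be a small closed disc in $W^s(q)$ of the form $\{f\ge\text{const}\}$. If $\deg p=\deg q+1$, the intersection number $n(p,q)$ of $W^u(p)$ with $\partial N_q$ counts the flow lines from $p$ to $q$ with signs. The *Thom–Smale complex* has the critical points as its basis, with $\partial p=\sum_q n(p,q)\,q$. Filtered by decreasing values of $f$, it has the same persistence diagrams as $\{\mathbb F^\alpha\}$ [2, 3].

### 2.2 Approximate flow lines

An *$r$-curve* is a piecewise $C^1$ curve $\gamma$ with $|\gamma'-\nabla f(\gamma)|\le r$. We write $x\leadsto_r y$ if $x=y$ or some $r$-curve runs from $x$ to $y$. This relation is transitive.

The map $\varphi_1$ is a Morse–Smale diffeomorphism, hence structurally stable [20]. It therefore has the *Lipschitz shadowing property* [21, §2.2]: there are $C_0,r_0>0$ such that, if $r\le r_0$ and $\operatorname{dist}(\varphi_1(x_i),x_{i+1})\le r$ for all $i\in\mathbb Z$, then some $y$ satisfies $\operatorname{dist}(\varphi_i(y),x_i)\le C_0r$ for all $i$.

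From now on, $C$ denotes constants that depend only on $\mathbb X$ and $f$.

**Lemma 2.1** *Let $p,q$ be critical points, and let $r$ be small.*

*(i) If $p\leadsto_r y$, then $y\in B(W^u(p),Cr)$. If $y\leadsto_r q$, then $y\in B(W^s(q),Cr)$.*

*(ii) $B(W^u(p),r)\cap B(W^s(q),r)\subseteq B(W^u(p)\cap W^s(q),Cr)$.*

**Proof.** Let the curve from $p$ reach $y$ at time 0. Extend it by the constant $p$ in the past and by the orbit of $y$ in the future. By Gronwall's inequality, its positions at integer times satisfy the shadowing hypothesis with error $Cr$. In the past, the shadowing orbit tends to a critical point within $Cr$ of $p$, which must be $p$. This proves the first half of (i), and the second is symmetric.

For (ii), take points of $W^u(p)$ and $W^s(q)$ within $r$ of the given point. Shadow the backward orbit of the first followed by the forward orbit of the second. By the same reasoning, the shadowing orbit lies in $W^u(p)\cap W^s(q)$. □

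### 2.3 Matrix reduction and cancellation

Consider a finite-dimensional chain complex with a totally ordered homogeneous basis, in which the boundary of each basis element involves only earlier ones. The *pivot* of a nonzero chain is its last basis element.

The persistence algorithm [26] treats the basis elements $\sigma$ in order. It starts with $V_\sigma=\sigma$. As long as $\partial V_\sigma$ has the same pivot as an earlier $\partial V_{\sigma'}$, it subtracts the multiple of $V_{\sigma'}$ that removes this pivot. If $\partial V_d$ ends with pivot $b$, then $(b,d)$ is a *pair*, with *birth* $b$ and *death* $d$. Distinct pairs are disjoint. If $\sigma$ is not a death, then $V_\sigma$ is a cycle, called its *birth cycle*. In all cases $V_\sigma-\sigma$ is a combination of deaths.

A pair $(b',d')$ is *nested* in $(b,d)$ if $b<b'<d'<d$. A set $S$ of pairs is *closed* if it contains every pair nested in one of its members. Let $B_S$ and $D_S$ be its sets of births and deaths.

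**Lemma 2.2** *If $S$ is closed, the submatrix $\partial_S$ of $\partial$ with rows $B_S$ and columns $D_S$ is invertible.*

**Proof.** While $d$ is being treated, the pivot decreases to $b$. So only columns of pairs nested in $(b,d)$ are subtracted. By induction, the $V_d$ with $d\in D_S$ form a basis of $\operatorname{span}D_S$. Their boundaries have distinct pivots, all in $B_S$. Hence the square matrix $\partial_S$ is injective. □

The pairs of $S$ can therefore be cancelled, as in algebraic Morse theory [24]. For each *survivor* $\sigma\notin B_S\cup D_S$, there are a unique chain $c_\sigma^S$ and a unique cochain $c^\sigma_S$ such that
$$
\begin{aligned}
c_\sigma^S&\in\sigma+\operatorname{span}D_S, & \partial c_\sigma^S&\text{ vanishes on }B_S,\\
c^\sigma_S&\in\sigma^*+\operatorname{span}\{b^*:b\in B_S\}, & \partial^* c^\sigma_S&\text{ vanishes on }D_S.
\end{aligned}\tag{1}
$$
Let $\mathcal M_S$ be the subcomplex of chains $c$ such that $c$ and $\partial c$ vanish on $B_S$. By Lemma 2.2, the $c^S_\sigma$ form a basis of $\mathcal M_S$, and the coordinates of $c$ are its coefficients on the survivors. Likewise, the $c_S^\sigma$ form a basis of the complex $\mathcal M^S$ of cochains $\xi$ such that $\xi$ and $\partial^*\xi$ vanish on $D_S$. These two bases are dual.

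Two choices of closed set are of interest.

- If $S$ consists of the pairs of persistence less than $\tau$, we call (1) the *$\tau$-simplified* chains and cochains.
- If $(b,d)$ is a pair and $S$ consists of the pairs dying before $d$, we call $\partial c^S_d$ the *reduced cycle* of $(b,d)$. It is obtained from $\partial V_d$ by clearing the pivot rows of earlier columns, so its pivot is $b$. This is the lexicographically minimal representative of [5, 10].

## 3 Algorithm

The input is a graph $G$ on a finite set $L$, a function $\tilde f:L\to\mathbb R$, and a threshold $\tau$. Ties in $\tilde f$ are broken arbitrarily, and "higher" refers to the resulting total order.

1. Form the clique complex $K$ of $G$. Give each simplex the value of its lowest vertex.
2. Order the simplices lexicographically: $\sigma<\sigma'$ if the lowest vertex of their symmetric difference belongs to $\sigma'$.
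3. Run the persistence algorithm, and output the $\tau$-simplified chains and cochains.

We write $K[T]$ for the subcomplex induced by $T\subseteq L$. The order of step 2 refines the upper-star filtration $K^\alpha=K[\{\tilde f\ge\alpha\}]$. The *support* $|c|\subseteq L$ of a chain or cochain is the set of vertices of the simplices on which it is nonzero.

In degree 0, the cancelled edges form a forest, and the output cochains are the indicator functions of its trees. These trees are the clusters of [8], up to the order in which each upper star is scanned and the final removal of low clusters.

The hill-climbing step of [8] has an analogue in all degrees. Let $\operatorname{Nb}(\sigma)\supseteq\sigma$ be the set of vertices equal or adjacent to every vertex of $\sigma$. The *apex* $a(\sigma)$ is the highest vertex of $\operatorname{Nb}(\sigma)$. If $a(\sigma)\notin\sigma$, we call $(\sigma,\sigma\cup\{a(\sigma)\})$ an *apex pair*. These pairs are apparent pairs in the sense of Bauer [4], and Kahle [17] used the same matching to bound Betti numbers.

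**Lemma 3.1** *Every apex pair $(\sigma,\sigma')$ is a persistence pair, of persistence zero.*

**Proof.** The apex is the highest vertex of $\sigma'$, so $\sigma$ is the last facet of $\sigma'$ and has the same value. Also, $\sigma'$ is the first cofacet of $\sigma$. Thus $\partial\sigma'$ has pivot $\sigma$, and no earlier column involves $\sigma$. □

A simplex that belongs to no apex pair is called *critical*.

## 4 Theoretical Guarantees

**Definition 4.1** *The input is a* $(\delta,\theta,\eta)$-approximation *of $f$ if $L\subset\mathbb X$ and:*

- *every point of $\mathbb X$ is within distance $\theta\delta$ of $L$;*
- *distinct $u,v\in L$ are adjacent if $\operatorname{dist}(u,v)\le(1-\theta)\delta$, and not adjacent if $\operatorname{dist}(u,v)>(1+\theta)\delta$;*
- *$|\tilde f-f|\le\eta$ on $L$, and $\tilde f-f$ changes by at most $\eta\delta$ along each edge.*

We assume this throughout the section, and put
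$$\varepsilon=\sqrt{\delta+\theta+\eta}.$$
All statements hold for $\varepsilon$ small enough. The threshold depends on $\mathbb X$, on $f$, and on any auxiliary objects fixed in advance, but never on the input. Some dependence on $f$ is unavoidable, as the example in [8, §4.1] shows.

### 4.1 Overview of the results

Call a pair *short* if its persistence is less than $\Delta/2$. We will see that cancelling the short pairs leaves one simplex $\sigma_p$ for each critical point $p$. Let $c_p$ and $c^p$ be its chain and cochain. Let $\mathcal M_0$ and $\mathcal M^0$ be the complexes spanned by these chains and by these cochains.

**Result 1 (Theorems 4.7 and 4.9)** *The sets $|c_p|$, $|c^q|$ and $|c_p|\cap|c^q|$ lie within $C\varepsilon$ of $W^u(p)$, $W^s(q)$ and $W^u(p)\cap W^s(q)$ respectively. They converge to these sets in Hausdorff distance as $\varepsilon\to0$.*

**Result 2 (Theorems 4.10 and 4.11)** *After rescaling its basis, $\mathcal M_0$ is the Thom–Smale complex. Under this identification, the representatives of the long bars computed on $K$ are, up to scalars, those computed on the Thom–Smale complex.*

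### 4.2 Hill-climbing for simplices

We begin in Euclidean space. Let $e\in\mathbb R^m$ be a unit vector, and let $\sigma\subset\mathbb R^m$ be a finite nonempty set of diameter at most $1.01$. By Jung's theorem, $\sigma$ lies within distance $3/4$ of some point $o$.

Let $\bar a=\bar a(\sigma)$ maximize $\langle e,\cdot\rangle$ over the intersection of the closed unit balls centered on $\sigma$. Since $o$ is interior to all these balls, the Karush–Kuhn–Tucker conditions apply. They give weights $\lambda_v\ge0$ of sum 1, vanishing unless $|\bar a-v|=1$, and a number $\ell>0$, such that
$$\bar a=w+\ell e,\qquad w=\sum_{v\in\sigma}\lambda_vv. \tag{2}$$
We have $1=\sum\lambda_v|\bar a-v|^2=\ell^2+\sum\lambda_v|w-v|^2$. The last sum is at most $\sum\lambda_v|o-v|^2\le 9/16$. Hence
$$1/2\le\ell\le1.\tag{3}$$
Expanding squares gives, for every $y$,
$$\sum_v\lambda_v|y-v|^2=1+|y-\bar a|^2+2\ell\langle e,y-\bar a\rangle.\tag{4}$$
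This shows that $\bar a$ is unique. It also shows that if $v\in\sigma$ and $|\bar a-v|<1$, then $\sigma\setminus\{v\}$ is nonempty and has the same maximizer, because $\lambda_v=0$.

**Lemma 4.2** *There is a constant $\kappa_0>0$ with the following property. Let $x$ be a vertex of $\sigma\in K$, let $g=|\nabla f(x)|>0$, and suppose that*
$$\kappa:=\theta+(\delta+\eta)/g\le\kappa_0.$$
*Use normal coordinates at $x$, scaled by $1/\delta$, and take $e=\nabla f(x)/g$. Then $|a(\sigma)-\bar a(\sigma)|\le C\sqrt\kappa$.*

**Proof.** On the ball of radius 3, the chart distorts distances by a factor $1+O(\delta^2)$. Since $g$ is bounded, $\delta\le C\kappa$. So there is a constant $C_1$ such that:

- each point of the unit ball is within $C_1\kappa$ of a sample;
- in the ball of radius 3, distinct samples at distance at most $1-C_1\kappa$ are adjacent, and adjacent samples are at distance at most $1+C_1\kappa$;
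- $|\tilde f(v)-\tilde f(x)-g\delta\langle e,v\rangle|\le C_1\kappa g\delta$ for each neighbor $v$ of $x$, by Taylor's formula.

The point $\bar a+8C_1\kappa(o-\bar a)$ is within $1-2C_1\kappa$ of every vertex of $\sigma$. A sample $u$ within $C_1\kappa$ of this point therefore belongs to $\operatorname{Nb}(\sigma)$, and $\langle e,u-\bar a\rangle\ge-C\kappa$. The apex $a$ is at least as high as $u$, so $\langle e,a-\bar a\rangle\ge-C\kappa$.

Now put $y=a$ in (4). The left side is at most $(1+C_1\kappa)^2$, whence $|a-\bar a|^2\le C\kappa$. □

**Lemma 4.3** *Every critical simplex lies within $C(\delta+\eta)$ of a critical point of $f$.*

**Proof.** Let $x$ be the lowest vertex of a simplex $\sigma$, and suppose that $\kappa$ is below a small enough constant at $x$. We show that $\sigma$ is not critical. This is clear if $a(\sigma)\notin\sigma$, so let $v=a(\sigma)\in\sigma$.

Lemma 4.2 gives $|v-\bar a(\sigma)|<1/4$. So $\sigma'=\sigma\setminus\{v\}$ is nonempty, and $\bar a(\sigma')=\bar a(\sigma)$. Since $v$ is the highest vertex of $\sigma$, we have $x\in\sigma'$. A second application of Lemma 4.2 gives $|a(\sigma')-v|<1/2$. Hence $a(\sigma')\in\operatorname{Nb}(\sigma)\subseteq\operatorname{Nb}(\sigma')$, which forces $a(\sigma')=v$. Thus $(\sigma',\sigma)$ is an apex pair.

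As $\theta$ is small, a critical simplex must have $|\nabla f(x)|\le C(\delta+\eta)$. The conclusion follows because $f$ is Morse. □

### 4.3 Estimating the critical points

We need to compare $K$ with $\mathbb X$ without moving chains far. The next lemma is a controlled form of the theorems of Hausmann [16] and Latschev [18], and its proof in Appendix A follows their ideas. Persistent versions of Latschev's theorem have also been studied by Oudot and Waas. We claim no novelty for this step.

**Lemma 4.4** *There are chain maps $\rho:C_*(K)\to C_*^{\rm sing}(\mathbb X)$ and $\nu:C_*^{\rm sing}(\mathbb X)\to C_*(K)$, and chain homotopies from $\nu\rho$ and $\rho\nu$ to the identities. Each of these four operators sends a simplex to a chain within $C\delta$ of it. Moreover, $\rho$ sends each simplex, with its vertices in order, to a single singular simplex, and it commutes with the face maps.*

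**Lemma 4.5** *Short pairs have persistence at most $C(\delta+\eta)$, and the following hold.*

*(i) Their cancellation leaves exactly one survivor $\sigma_p$ per critical point $p$. It has dimension $\deg p$ and lies within $C(\delta+\eta)$ of $p$. The survivors are ordered and paired as in the Thom–Smale complex.*

*(ii) If a short pair is not an apex pair, its two simplices lie within $C(\delta+\eta)$ of the same critical point.*

**Proof.** By Lemma 4.4, the homology modules of $\{K^\alpha\}$ and $\{\mathbb F^\alpha\}$ are $C(\delta+\eta)$-interleaved in every degree. Interleaved tame modules have diagrams whose bottleneck distance is at most the interleaving parameter [7].

Every bar of $f$ has length at least $\Delta$, and every critical point accounts for exactly one endpoint of one bar. This gives the bound on short pairs. It also gives the bijection $p\mapsto\sigma_p$, with the stated dimensions, order and pairing, and with the value of $\sigma_p$ within $C(\delta+\eta)$ of $f(p)$.

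By Lemma 3.1, the simplices in (i) and (ii) are critical. Lemma 4.3 places each of them near a critical point. Its value determines which one, since the critical values are distinct. □

### 4.4 Confining the chains and cochains

Choose $H\ge1$ such that $|\nabla f|$ is $H$-Lipschitz, and such that the components of $\nabla f$ form an $H$-Lipschitz map in every small normal chart. Put
$$r=A\varepsilon,\qquad s=r/(100H),$$
where the constant $A\ge1$ is chosen below. Note that $\delta+\eta\le\varepsilon^2$ is much smaller than $s$.

Call $\Omega\subseteq\mathbb X$ a *trap* if $x\in\Omega$ and $x\leadsto_r y$ imply $y\in\Omega$. To a trap we associate the vertex set
$$T=\{v\in L: B(v,s)\subseteq\Omega\}.$$

**Lemma 4.6** *If $A$ is large enough, then for every trap, $K[T]$ contains both simplices of each short pair or neither. It contains $\sigma_p$ if and only if $p\in\Omega$.*

**Proof.** Suppose that $|\nabla f(x)|\le r/4$. Then $|\nabla f|\le r/2$ on $B(x,3s)$, so every sufficiently slow curve in this ball is an $r$-curve. Therefore
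$$|\nabla f(x)|\le r/4\ \Longrightarrow\ B(x,3s)\subseteq\Omega\ \text{ or }\ B(x,3s)\cap\Omega=\emptyset.\tag{5}$$
In particular, the samples in $B(p,s)$ all belong to $T$ if $p\in\Omega$, and none of them does otherwise. By Lemma 4.5, only the apex pairs remain to be treated. We must show that $\sigma\subseteq T$ implies $a=a(\sigma)\in T$.

Fix $x\in\sigma$ and let $g=|\nabla f(x)|$. If $g\le r/4$, the claim follows from (5). Otherwise $\kappa\le C\varepsilon^2/g\le C\varepsilon$, and Lemma 4.2 applies. In the rest of the proof we use unscaled normal coordinates at $x$, and constants do not depend on $A$. By (2) and (3),
$$a=w+t\nabla f(x)+z,\qquad t\ge\frac{\delta}{2g},\qquad |z|\le\frac{C\delta\varepsilon}{\sqrt g}\le Ct\varepsilon,\tag{6}$$
where $w=\sum\lambda_vv$ is a convex combination of the vertices of $\sigma$.

The smooth function $\operatorname{dist}(u,y)^2-|u-y|^2$ vanishes at $u=0$. So does its derivative in $u$, by the first variation formula. Hence
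$$\operatorname{dist}(u,y)^2=|u-y|^2+O(|u|^2).\tag{7}$$

Let $y\in B(a,s)$, and put $y_0=y-a+w$. By (7),
$$\sum_v\lambda_v|y_0-v|^2=|y-a|^2+\sum_v\lambda_v|w-v|^2\le s^2+C\delta^2.$$
Using (7) again, some $v\in\sigma$ has $\operatorname{dist}(y_0,v)\le s+C\delta^2/s$. So there is a point $y_1\in B(v,s)\subseteq\Omega$ with
$$|y_1-y_0|\le C\delta^2/s\le Ctg\delta/s\le Ct\varepsilon.$$

Traverse the segment from $y_1$ to $y$ in time $t$. By (6), its velocity is within $C\varepsilon$ of $\nabla f(x)$. It stays in $B(x,2s)$, where $\nabla f$ differs from $\nabla f(x)$ by at most $2Hs=r/50$. In the Riemannian norm, its velocity thus differs from the gradient by at most $2(C\varepsilon+r/50)$. For large $A$ this is at most $r$.

Then $y_1\leadsto_r y$, so $y\in\Omega$. As $y\in B(a,s)$ was arbitrary, $a\in T$. □

Reductions that respect attracting subcomplexes are a standard device in Conley theory [14]. Lemma 4.6 says that the persistence algorithm has this property for all traps at once, although it is given none of them.

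**Theorem 4.7** *For all critical points $p$ and $q$,*
$$|c_p|\subseteq B(W^u(p),C\varepsilon),\qquad |c^q|\subseteq B(W^s(q),C\varepsilon),$$
$$|c_p|\cap|c^q|\subseteq B(W^u(p)\cap W^s(q),C\varepsilon).$$

**Proof.** Let $S$ be the set of short pairs. Given a trap, let $S'$ consist of those lying in $K[T]$. Since $K[T]$ is a subcomplex, Lemma 4.6 shows that $\partial_S$ is block triangular, with the square matrix $\partial_{S'}$ as a diagonal block. So $\partial_{S'}$ is invertible.

First take $\Omega=\{y:p\leadsto_r y\}$, so that $\sigma_p\in K[T]$. There is a chain in $\sigma_p+\operatorname{span}D_{S'}$ whose boundary vanishes on $B_{S'}$. This boundary lies in $K[T]$, so it vanishes on all of $B_S$. By uniqueness, the chain is $c_p$. Hence $|c_p|\subseteq\Omega$, and Lemma 2.1(i) gives the first inclusion.

Next take the trap $\Omega=\mathbb X\setminus\{y:y\leadsto_r q\}$, so that $\sigma_q\notin K[T]$. The restriction of $c^q$ to $K[T]$ is a combination of the $b^*$ with $b\in B_{S'}$. It vanishes on $\partial d$ for all $d\in D_{S'}$, so it is zero. Every simplex of $c^q$ thus has a vertex outside $T$, and that vertex is within $s$ of a point $y\leadsto_r q$. Lemma 2.1(i) gives the second inclusion.

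The third inclusion follows from Lemma 2.1(ii). □

### 4.5 Approximating the Morse–Smale cells

It remains to exclude that the chains and cochains cover only part of their manifolds.

We use intersection numbers. Let $N$ be a compact co-oriented submanifold of codimension $k$. Let $z$ be a singular $k$-chain that avoids $\partial N$, and whose boundary avoids $N$. Then $z\cdot N$ is the value on $z$ of the Thom class of $N$. It is a sum of local contributions, and it is invariant under isotopies of $N$ that preserve the two avoidance conditions. For a $(k+1)$-chain $z$ whose boundary avoids $\partial N$,
$$(\partial z)\cdot N=\pm\,z\cdot\partial N,\tag{8}$$
with a sign that depends only on the dimensions.

Let $\deg p=k$. The chain $\partial c_p$ is a combination of the $c_{p'}$ of degree $k-1$. By Theorem 4.7, $\rho c_p$ lies within $C\varepsilon$ of $W^u(p)$, and its boundary lies within $C\varepsilon$ of $W^u_{<k}$.

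A *test disc* for $W^u(p)$ is an embedded closed $(m-k)$-disc that meets $W^u(p)\cup W^u_{<k}$ only at its center, where it crosses $W^u(p)$ transversally. It is co-oriented by $W^u(p)$. Any two test discs are joined by a compact family of test discs: shrink, tilt to the normal direction, and slide along a path in $W^u(p)$. Fix one test disc, and let $\mu_p$ be its intersection number with $\rho c_p$. For every other fixed test disc $N$, we then have $\rho c_p\cdot N=\mu_p$ once $\varepsilon$ is small.

Dually, let $\deg q=l$ and put $\xi^q=c^q\circ\nu$. This singular cochain vanishes on simplices that stay $C\varepsilon$ away from $W^s(q)$. Its coboundary vanishes on those that stay $C\varepsilon$ away from $W^s_{>l}$. Define test discs for $W^s(q)$ in the same way. They are oriented $l$-discs, and $\xi^q$ can be evaluated on their relative fundamental classes. By homotopy invariance, each fixed test disc gives the same value $\mu^q$ once $\varepsilon$ is small.

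The scalars $\mu_p$ and $\mu^q$ may depend on the input.

**Lemma 4.8** *The scalars $\mu_p$ and $\mu^q$ are nonzero. Every fixed neighborhood of a point $x\in W^u(p)\cap W^s(q)$ meets $|c_p|\cap|c^q|$ once $\varepsilon$ is small.*

**Proof.** Let $k=\deg p$ and $l=\deg q$. By transversality, the given neighborhood contains a chart centered at $x$, with coordinates
$$(y_1,y_2,y_3)\in\mathbb R^l\times\mathbb R^{k-l}\times\mathbb R^{m-k},\qquad |y_i|<2,$$
in which $W^s(q)=\{y_1=0\}$ and $W^u(p)=\{y_3=0\}$. We take it disjoint from $W^u_{<k}$ and $W^s_{>l}$. Let $Q$ be the box where all $|y_i|<1$, and let $Q_i=Q\cap\{|y_i|>1/2\}$ for $i=1,2$. The set $Q_i$ is empty if the corresponding factor has dimension zero.

For small $\varepsilon$, the cochain $\xi^q$ is a cocycle of $(Q,Q_1)$. Evaluation on a test disc in the $y_1$-direction shows that its class is $\pm\mu^q$ times the standard generator. Let $\omega$ be a cocycle representing the standard generator of $H^{k-l}(Q,Q_2)$.

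Let $c$ be the part of $c_p$ formed by the simplices that $\rho$ maps into $Q$. The chain $\partial c_p$ vanishes near $Q$. So each simplex of $\partial c$ is a face of a simplex of $c_p-c$, and is therefore close to $\partial Q$. It is also close to $\{y_3=0\}$, so $\rho$ maps it into $Q_1$ or into $Q_2$. Thus $\rho c$ is a cycle of $(Q,Q_1\cup Q_2)$. Intersection with a test disc in the $y_3$-direction shows that its class is $\pm\mu_p$ times the standard generator. The Künneth formula now gives
$$\langle\xi^q\smile\omega,\rho c\rangle=\pm\mu^q\mu_p.\tag{9}$$

We transfer this identity to $K$. Write $c=\sum n_\sigma\sigma$ with $\sigma=[v_0,\dots,v_k]$, and form the cap product
$$c'=\sum_\sigma n_\sigma\,\omega(\rho[v_l,\dots,v_k])\,[v_0,\dots,v_l].$$
Since $\rho$ commutes with faces, the left side of (9) is $\langle c^q,\nu\rho c'\rangle$. Since $\omega$ is a cocycle, $\partial c'$ is the corresponding cap product of $\partial c$. Simplices in $Q_2$ contribute nothing to it, so $\partial c'$ lies in $Q_1$.

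Let $\Gamma$ be the homotopy of Lemma 4.4, so that $\nu\rho c'-c'=\partial\Gamma c'+\Gamma\partial c'$. The cochain $c^q$ vanishes on the first term because $\partial^*c^q$ vanishes near $Q$. It vanishes on the second because $c^q$ vanishes near $Q_1$. Therefore
$$\langle c^q,c'\rangle=\pm\mu^q\mu_p.\tag{10}$$

Apply (10) first with $x=q=p$. Then $\omega=1$ and $c'=c$, and $\sigma_p$ has coefficient 1 in $c$. By (1), it is the only simplex common to $c_p$ and $c^p$. So $\mu^p\mu_p=\pm1$ for every $p$, which proves the first assertion.

In general, (10) is therefore nonzero. Hence some simplex of $c^q$ is a face of a simplex of $c$. Its vertices lie in $Q\cap|c_p|\cap|c^q|$. □

**Theorem 4.9** *As $\varepsilon\to0$, uniformly over all inputs, we have in Hausdorff distance*
$$|c_p|\to\overline{W^u(p)},\qquad |c^q|\to\overline{W^s(q)},\qquad |c_p|\cap|c^q|\to\overline{W^u(p)\cap W^s(q)}.$$
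*If the cell is empty, then so is $|c_p|\cap|c^q|$ for small $\varepsilon$.*

**Proof.** Theorem 4.7 gives one direction and the last sentence. For the other direction, fix $\zeta>0$, and choose a finite $\zeta$-dense subset of each cell. Apply Lemma 4.8 to the $\zeta$-balls around these points. For small $\varepsilon$, each cell then lies within $2\zeta$ of the corresponding set $|c_p|\cap|c^q|$. Finally, $W^u(p)$ and $W^s(q)$ are the unions of the cells they contain. □

### 4.6 Recovering the boundary operator and the representatives

**Theorem 4.10** *There are nonzero scalars $u_p$ such that $\Phi(p)=u_pc_p$ defines an isomorphism of chain complexes from the Thom–Smale complex onto $\mathcal M_0$.*

**Proof.** Let $\deg p=k$, and write $\partial c_p=\sum_{\deg q=k-1}\beta_{pq}c_q$. The disc $N_q$ of Section 2.1 meets $W^u_{<k}$ only at $q$. So it is a test disc for $W^u(q)$, and it avoids the closures of the other unstable manifolds of degree $k-1$. Thus
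$$(\partial\rho c_p)\cdot N_q=\beta_{pq}\mu_q.$$

The sphere $\partial N_q$ avoids $W^u_{<k}$, and it meets $W^u(p)$ transversally in finitely many points. Small discs in $\partial N_q$ around these points are test discs for $W^u(p)$. For small $\varepsilon$, the chain $\rho c_p$ avoids the rest of the sphere. Thus
$$\rho c_p\cdot\partial N_q=n(p,q)\mu_p.$$

By (8) and Lemma 4.8,
$$\partial(c_p/\mu_p)=\pm\sum_q n(p,q)\,c_q/\mu_q,$$
with the same sign for all $p$ of degree $k$. Take $u_p=\pm1/\mu_p$, choosing the signs by induction on the degree. □

By duality, $\Psi(p^*)=c^p/u_p$ defines an isomorphism from the Thom–Smale cochain complex onto $\mathcal M^0$.

**Theorem 4.11** *Let $z$ be one of the following chains of the Thom–Smale complex, and let $z_K$ be the corresponding chain computed on $K$:*

*(a) a birth cycle;*

*(b) the reduced cycle of a pair;*

*(c) a $\tau$-simplified chain, where $\tau\in(0,+\infty]$ is fixed and is not the length of a finite bar of $f$.*

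*Then $z_K$ is a nonzero multiple of $\Phi(z)$. If $z=\sum z_pp$, then $|z_K|$ lies within $C\varepsilon$ of*
$$\bigcup_{z_p\ne0}\overline{W^u(p)},$$
*and converges to this set in Hausdorff distance. The same holds for $\tau$-simplified cochains, with $\Psi$ and the stable manifolds.*

**Proof.** Let $c\in\mathcal M_0$. The coefficient of $p$ in $\Phi^{-1}c$ is $1/u_p$ times the coefficient of $\sigma_p$ in $c$, and the same holds for $\partial c$. By Lemma 4.5, the survivors are ordered and paired as the critical points are. So conditions on the vanishing of coefficients pass from $c$ to $\Phi^{-1}c$.

(a) The birth cycle of $\sigma_p$ involves only $\sigma_p$ and deaths, so it lies in $\mathcal M_0$. Up to a nonzero scalar, its preimage is a cycle in $p+\operatorname{span}(\text{deaths})$. Such a cycle is unique, by Lemma 2.2 applied to the set of all pairs.

(b) Let $(b,d)$ be the corresponding pair of $K$, and let $S$ be the set of pairs dying before $d$. The chain $c=c_d^S$ involves only deaths, and $\partial c$ vanishes on $B_S$. By Lemma 4.5, a short pair that dies after $d$ is born after $b$. As $\partial c$ has pivot $b$, it vanishes on that birth as well. Hence $c\in\mathcal M_0$. Up to a nonzero scalar, its preimage satisfies the corresponding conditions (1) in the Thom–Smale complex. These determine it, and we conclude by taking boundaries.

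(c) For small $\varepsilon$, the pairs of persistence less than $\tau$ are the short pairs, together with those corresponding to bars of $f$ shorter than $\tau$. So the simplified chains lie in $\mathcal M_0$, and the simplified cochains lie in $\mathcal M^0$. Again, their preimages satisfy (1) up to nonzero scalars.

The distance bound follows from Theorem 4.7. A point of $W^u(p)$ is not in the closure of any other unstable manifold of the same degree. Near such a point, $\Phi(z)$ therefore equals $z_pu_pc_p$ for small $\varepsilon$. Convergence follows from Lemma 4.8, as in Theorem 4.9. The argument for cochains is the same. □

In degree 0, case (c) says that each cluster converges to a union of entire basins. In degree 1, birth cycles converge to unions of gradient lines running from saddles to peaks.

## 5 Practicality of the approach

### 5.1 Unknown densities

When $f$ is the sampling density, the graph alone contains all the information needed. Let $\omega_m$ be the volume of the Euclidean unit $m$-ball.

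**Theorem 5.1** *Suppose that $f$ is also a positive probability density, and let $L$ consist of $n$ independent samples from it. Join two samples if their distance is at most $\delta$, using either the geodesic distance or the Euclidean distance of a fixed isometric embedding. Let $\tilde f(v)$ be the number of neighbors of $v$, divided by $(n-1)\omega_m\delta^m$.*

*If $\delta\to0$ and $n\delta^{m+2}/\log n\to\infty$, then almost surely, for large $n$, the results of Section 4 hold with*
$$\varepsilon^2=O\left(\delta+\Big(\frac{\log n}{n\delta^m}\Big)^{1/m}+\Big(\frac{\log n}{n\delta^{m+2}}\Big)^{1/2}\right)\longrightarrow0.$$

**Proof.** Cover $\mathbb X$ by $O(t^{-m})$ balls of radius $t$. Each has probability at least $t^m/C$. Take $t=C(\log n/n)^{1/m}$ with $C$ large. A union bound shows that every ball contains a sample, except with probability $O(n^{-2})$. At scale $\delta$, the two distances agree up to a factor $1+O(\delta^2)$. So we may take $\theta=O(t/\delta+\delta^2)$.

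In normal coordinates, linear terms integrate to zero over a ball. Hence, for either distance, the $\delta$-ball around $v$ has probability $\omega_m\delta^m(f(v)+O(\delta^2))$. Bernstein's inequality, conditionally on $v$, and a union bound give
$$\max_L|\tilde f-f|=O\Big(\delta^2+\sqrt{\log n/(n\delta^m)}\Big),$$
except with probability $O(n^{-2})$. Take $\eta$ to be $2/\delta$ times this bound, and apply the Borel–Cantelli lemma. □

The normalization of $\tilde f$ only affects the unit in which $\tau$ is measured. By Lemma 4.5, every $\tau$ between $C(\delta+\eta)$ and $\Delta/2$ selects the short pairs. This range appears as a gap in the diagram, as in [8].

### 5.2 Limits on accuracy

The bound $C\varepsilon$ cannot be improved in general. Moreover, refining the sample at a fixed ratio $\theta$ does not suffice for convergence, even with exact data.

**Theorem 5.2** *Let $f(x,y)=2\cos x+\cos y$ on $(\mathbb R/2\pi\mathbb Z)^2$, and let $p=(\pi,0)$. For arbitrarily small $\theta$, and all small enough $\delta$, there is a $(\delta,\theta,0)$-approximation in which some vertex of $|c_p|$ is at distance at least $\sqrt\theta/40$ from $W^u(p)$.*

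**Proof.** The flow is a product, hence Morse–Smale, and $\overline{W^u(p)}=\{y=0\}$. For a large integer $M$, put
$$\theta=3/M,\qquad\psi=\frac1{2\sqrt M},\qquad h=\frac{\delta}{\sqrt{M^2+2M}}.$$
Let $e_1=(\cos\psi,-\sin\psi)$ and $e_2=(\sin\psi,\cos\psi)$. Let $L$ be the part of the lattice $h(\mathbb Ze_1+\mathbb Ze_2)$ lying in $[-\pi,\pi)^2$. Use the Rips graph at scale $\delta$, with $\tilde f=f$. This is a $(\delta,\theta,0)$-approximation.

Suppose that $|y|<\psi/10$ on $|c_p|$. Let $v\in|c_p|$ lie in the strip $|x+\pi/2|\le\pi/6$. At $v$ we have $\partial_{e_1}f\ge1$ and $\partial_{e_2}f\ge\psi$. For small $\delta$, both derivatives are positive on $B(v,2\delta)$.

Write $a(v)=v+h(ie_1+je_2)$, so that $i\le M$. Then $j\ge J:=\lfloor\sqrt{2M}\rfloor$, since otherwise the neighbor $v+h(Me_1+Je_2)$ would be higher. So the step from $v$ to $a(v)$ raises $y$ by at least
$$h(J\cos\psi-M\sin\psi)\ge\delta\psi/2.$$

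By Lemma 4.3, the edges of $c_p$ that meet the strip have the form $\{u,a(u)\}$. Since $\partial c_p$ vanishes there, $v$ lies on at least two of them. Hence $v=a(u)$ for some $u\in|c_p|$.

By Theorem 4.9, some vertex of $|c_p|$ is within $0.1$ of $(-\pi/2,0)$. Follow predecessors from it for $\lceil0.4/\delta\rceil$ steps. The path stays in the strip and in $|c_p|$, and $y$ drops by at least $\psi/5$. This contradicts $|y|<\psi/10$. Finally, $\psi/10\ge\sqrt\theta/40$. □

## 6 Conclusion

The relation between persistence-based clusters and basins of attraction is the degree 0 case of a general fact. Given a neighborhood graph and approximate function values, the persistence algorithm reconstructs the Morse–Smale complex, both as a family of subsets of the manifold and as a chain complex. Its representative cycles are determined in the limit by the gradient flow.

Some questions remain. We have treated closed manifolds only. Our rate controls the distance from the output to its limit, while the reverse distance is only shown to tend to zero. Theorem 5.2 settles the dependence on $\theta$, but the dependence on $\delta$ and $\eta$ may be improvable. It would also be useful to know what happens on random Delaunay complexes, which are much smaller, but to which Lemma 4.2 does not apply.

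## A Appendix: Proof of Lemma 4.4

For a nonempty set $Y$ of diameter at most $2\delta$, let $\operatorname{hull}Y$ be the intersection of all closed balls of radius at most $2\delta$ that contain $Y$. For small $\delta$, this set is geodesically convex. It increases with $Y$, and it lies within $\operatorname{diam}Y$ of each point of $Y$.

**The maps.** Define $\rho[v_0,\dots,v_k]$ inductively as the geodesic cone from $v_0$ over $\rho[v_1,\dots,v_k]$. This construction commutes with faces, and $\rho\sigma$ lies in $\operatorname{hull}\sigma$.

Choose $\pi:\mathbb X\to L$ moving points by at most $\theta\delta$. Call a singular simplex *small* if it lies in an open ball of radius $\delta/4$. Applying $\pi$ to vertices defines a chain map $\nu_0$ from small chains to the oriented chains of $K$, simplices with a repeated vertex being sent to zero.

Iterated subdivision gives a chain map $\operatorname{Sd}$ from singular chains to small chains, together with a homotopy to the identity. Neither enlarges supports [15, proof of Proposition 2.21]. Put $\nu=\nu_0\operatorname{Sd}$.

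**The homotopies.** By the acyclic carrier theorem, two augmentation-preserving chain maps with a common acyclic carrier are homotopic within that carrier.

On small chains, $\rho\nu_0$ and the inclusion are both carried by the singular complex of the hull of the closed $\theta\delta$-neighborhood of each simplex. This carrier is acyclic, by convexity. Combined with the subdivision homotopy, it gives the required homotopy for $\rho\nu$.

The map $\nu\rho$ and the identity are both carried by $\sigma\mapsto K[L_\sigma]$, where
$$L_\sigma=\{v\in L:\operatorname{dist}(v,\operatorname{hull}\sigma)\le\delta\}.$$
It remains to show that $K[L_\sigma]$ is contractible.

Use normal coordinates at a vertex $x$ of $\sigma$, scaled by $1/\delta$. Then $L_\sigma$ lies in the ball of radius 3. We write $o(1)$ for quantities that tend to zero uniformly with $\varepsilon$. Delete the vertices of norm at least $1/2$ one at a time, in decreasing order of norm.

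Let $v$ be the next vertex to be deleted. Put $\lambda=1/20$, and let $v'$ be a sample within $o(1)$ of $(1-\lambda)v$. Some $y\in\operatorname{hull}\sigma$ is within $1+o(1)$ of $v$, and $(1-\lambda)y\in\operatorname{hull}\sigma$ by convexity. So $v'$ is within $1-\lambda+o(1)$ of the hull, and belongs to $L_\sigma$. Since $|v'|<|v|$, it has not been deleted.

Let $u$ be $v$ or a remaining neighbor of $v$. Then $|u|\le|v|\le3$, and
$$|u-(1-\lambda)v|^2=(1-\lambda)|u-v|^2+\lambda|u|^2-\lambda(1-\lambda)|v|^2\le1-\lambda+9\lambda^2+o(1).$$
The right side is less than $0.98$, so $u$ is equal or adjacent to $v'$. The link of $v$ is therefore a cone, and deleting $v$ preserves the homotopy type.

At the end, all remaining vertices are equal or adjacent to $x$. They span a cone, so $K[L_\sigma]$ is contractible. □
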